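# Probability-Maximizing Change Detection: Near-Minimax Rules in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In probability-maximizing change detection, an alarm counts only if it is raised within $\xi$ observations of the change, and the average run length (ARL) to false alarm must be at least $\varepsilon$. Tajer and Heydari found the optimal rule under a survival-weighted average criterion. Its boundary depends on $\xi-1$ variables, so tabulating it takes time exponential in $\xi$. This paper removes that barrier, for the average criterion and for both minimax criteria, whenever $\varepsilon/\xi$ is large.

The main structural result is that the optimal boundary is determined, to within $\xi-1$, by a **one-dimensional** stopping problem. This gives explicit rules within $2(\xi-1)/\varepsilon$ of the average optimum and within $8(\xi-1)/\varepsilon$ of the Pollak-type optimum, for every window and every pair of distributions $F_1\ll F_0$. It also gives a **fully polynomial** approximation scheme for these two criteria, and a polynomial-time approximation scheme for the Lorden-type criterion. The running times depend neither on $\varepsilon$ nor on the distributions. In contrast, evaluating the optimal boundary exactly is #P-hard. Finally, a constant boundary always attains one half of the average optimum, and one half is sharp.

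## 1 Introduction

The classical minimax theory of change detection ranks procedures by their expected delay [2], [3]. When a late alarm is worthless, the relevant quantity is instead the probability of stopping within $\xi$ observations of the change. This viewpoint goes back to Bojdecki [4]. For $\xi=1$, Pollak and Krieger [5] and Moustakides [6] showed that the Shewhart test is minimax under an ARL constraint.

Tajer and Heydari [1] studied general windows. Under a survival-weighted average criterion, they showed that the optimal rule compares a truncated Shiryaev–Roberts (TSR) statistic with a boundary depending on the last $\xi-1$ likelihood ratios. A grid with $M$ points per coordinate then has $M^{\xi-1}$ states. They regard this as practical for $\xi=2$ and perhaps $\xi=3$, and they leave scalable approximation open. For $\xi\ge2$, their minimax optimality result is asymptotic and covers windows so long that the success probability tends to one.

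This paper advances the framework in four directions.

1. **A scalar boundary.** The optimal boundary is, up to an additive $\xi-1$, given by a stopping problem for a single random walk (Theorem 1). The resulting rules are average-optimal and Pollak-optimal up to $O(\xi/\varepsilon)$ (Theorem 2). For comparison, $\xi/\varepsilon$ is the success probability attainable without looking at the data.

2. **A fully polynomial scheme.** At any prescribed ARL $\varepsilon\gtrsim\xi/\delta^2$, a rule within $\delta$ of both optima can be designed in time polynomial in $\xi$ and $1/\delta$ (Theorem 3). Exact evaluation of the boundary is #P-hard (Theorem 4).

3. **The Lorden-type criterion.** This criterion imposes one constraint for every pre-change history. For each fixed $\delta$ and all sufficiently large $\varepsilon/\xi$, a $\delta$-optimal rule can still be designed and run in time polynomial in $\xi$ (Theorem 5).

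4. **The value of state dependence.** A constant boundary loses at most a factor of two. There are models in which the optimal rule never misses, while every feasible constant boundary misses almost half of the time (Theorem 6).

Several other strands of research are related. Moving-average and window-limited rules for transient changes are analyzed in [7], [8], and changes of geometric duration are treated in [9]. Chen and Goldberg [10] give an approximation scheme for general stopping problems with rewards in $[0,1]$. Its cost is polynomial in the horizon but exponential in a power of $1/\delta$. Here, moreover, both the horizon and the rewards can be of order $\varepsilon$, which is typically exponential in $\xi$.

The proofs use the following known ideas. The random head start is due to Pollak [3], and the view of Lorden's criterion as a game against an adaptive onset is due to Ritov [12]. Appendix H plays a no-regret learner against best responses [13], [14]. It evaluates the iterates only along the realized history, as Cetin, Chen, and Goldberg [11] do for stochastic packing, and it selects a block with a small false-alarm probability as in Lai [15]. Theorem 6 is analogous to the threshold prophet inequality [16].

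Section 2 gives the model, and Section 3 derives the scalar boundary. Section 4 treats computation, Section 5 the Lorden-type criterion, and Section 6 constant boundaries. Section 7 concludes. Proofs are in the appendices.

## 2 Observation Model and Probability-Maximizing Formulation

### 2.1 Observation Model and Admissible Windows

The observations $X_1,X_2,\dots$ are independent, with natural filtration $\{\mathcal F_t\}$. Under $\mathbb P_\gamma$ they have law $F_0$ before time $\gamma$ and law $F_1\ll F_0$ from time $\gamma$ on. Under $\mathbb P_\infty$ there is no change. Let

$$
\ell_t\triangleq\frac{dF_1}{dF_0}(X_t),\qquad \Lambda_j^t\triangleq\prod_{i=j}^t\ell_i,\qquad L_k\triangleq\Lambda_1^k .
$$

A rule is a possibly randomized stopping time $\tau\ge0$. It succeeds for onset $\gamma$ on the event

$$
D_\gamma(\tau)\triangleq\{\gamma\le\tau<\gamma+\xi\}.
$$

Thus a transient change lasting at least $\xi$ observations is equivalent to a persistent one. We consider a single change opportunity, which is the case $s=1$ of [1].

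### 2.2 Minimax and Average Criteria

The Pollak-type criterion $\mathcal L_{\rm P}(\tau)$ is the largest $\beta\in[0,1]$ such that

$$
\mathbb P_\gamma(D_\gamma(\tau))\ge\beta\,\mathbb P_\infty(\tau\ge\gamma)\qquad\text{for all }\gamma\ge1 .
$$

The Lorden-type criterion $\mathcal L_{\rm L}(\tau)$ is the largest $\beta\in[0,1]$ for which these inequalities hold almost surely with both probabilities conditioned on $\mathcal F_{\gamma-1}$. For $0<\mathbb E_\infty[\tau]<\infty$, the survival-weighted average criterion is

$$
\mathcal A(\tau)\triangleq\frac{\sum_{\gamma\ge1}\mathbb P_\gamma(D_\gamma(\tau))}{\mathbb E_\infty[\tau]} .
$$

Clearly $\mathcal L_{\rm L}\le\mathcal L_{\rm P}\le\mathcal A\le1$.

Let $\mathcal P_{\rm L}(\varepsilon)$, $\mathcal P_{\rm P}(\varepsilon)$, and $\mathcal P_{\rm A}(\varepsilon)$ be the suprema of the three criteria subject to $\mathbb E_\infty[\tau]\ge\varepsilon$. Truncating a rule at a fixed time does not decrease $\mathcal L_{\rm L}$ or $\mathcal L_{\rm P}$. Hence rules of finite mean suffice in all three suprema, and

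$$
\mathcal P_{\rm L}(\varepsilon)\le\mathcal P_{\rm P}(\varepsilon)\le\mathcal P_{\rm A}(\varepsilon).
$$

### 2.3 Truncated Shiryaev–Roberts Statistic and Its Profile

Define

$$
C_k^t\triangleq\sum_{j=\max\{1,\,t+k-\xi+1\}}^{t}\Lambda_j^t\quad(k\ge0),\qquad W_t\triangleq C_0^t .
$$

Here $W_t$ is the TSR statistic, and $C_k^t$ is the part of it whose onsets remain admissible $k$ steps later. We call $C^t=(C_k^t)_{k\ge0}$ the *profile* at time $t$. More generally, a profile is any nonincreasing sequence that vanishes for $k\ge\xi$.

For nonnegative $Z$ determined at time $\tau$, a change of measure on each event $\{\tau=t\}$ gives

$$
\sum_{\gamma\ge1}\mathbb E_\gamma[Z;D_\gamma(\tau)]=\mathbb E_\infty[ZW_\tau].\tag{1}
$$

The case $Z=1$ is the identity $\mathcal A(\tau)=\mathbb E_\infty[W_\tau]/\mathbb E_\infty[\tau]$ of [1, Lemma 1].

## 3 Probability-Maximizing Detection: A Scalar Boundary for General Windows

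The statistic $W_{t+k}$ equals $C_k^t\Lambda_{t+1}^{t+k}$ plus the TSR statistic of the observations after time $t$. Therefore the optimal continuation boundary of [1], with multiplier $\lambda>0$, is $B_\lambda(C^t)$, where

$$
B_\lambda(C)\triangleq\sup_{\tau\ge1,\ \mathbb E_\infty[\tau]<\infty}\mathbb E_\infty\big[C_\tau L_\tau+W_\tau-\lambda\tau\big].
$$

The dimension of this problem comes from the future onsets, which keep reshaping the profile. If they are omitted, the profile is a deterministic sequence and only the scalar $L_k$ is random. Accordingly, define

$$
h_c(C)\triangleq\sup_{1\le\sigma\le\xi}\mathbb E_\infty\big[(C_\sigma L_\sigma-c)^+\big],\tag{2}
$$

where $\sigma$ ranges over stopping times. Note that $0\le h_c(C)\le C_1$.

**Theorem 1 (Scalar form of the optimal boundary).** *Let $\lambda\in(0,1]$ and $c=B_\lambda(0)$. Then $0\le c<\infty$, and for every profile $C$,*

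$$
-\lambda(\xi-1)\le B_\lambda(C)-c-h_c(C)\le(1-\lambda)(\xi-1).
$$

*Proof.* See Appendix A. ∎

A boundary that is too high can incur a loss at many steps. One that is too low incurs a loss only once, at the alarm. The next lemma makes the second statement precise.

**Lemma 1 (Stopping below the optimal boundary).** *For every $c>0$ there is a function $H$, with $0\le H(C)\le C_1$ and $|H-h_c|\le\xi-1$, that has the following property. If $\sigma\ge1$ has ARL $\varepsilon<\infty$ and $W_t\le c+H(C^t)$ for all $1\le t<\sigma$, then*

$$
\varepsilon\,\mathcal P_{\rm A}(\varepsilon)\le\mathbb E_\infty\big[\max\{W_\sigma,\;c+H(C^\sigma)\}\big].
$$

*This remains true if $W_t$ and $C^t$ include simulated $F_0$-observations placed before time $1$.*

*Proof.* See Appendix B. ∎

We therefore use the lower estimate of the boundary:

$$
\tau_c\triangleq\inf\Big\{t\ge1:\ W_t\ge c+\big(h_c(C^t)-\xi+1\big)^+\Big\}.\tag{3}
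$$

Let $\tilde\tau_c$ be the same rule with $\xi-1$ simulated $F_0$-observations placed before time $1$ and included in $W_t$ and $C^t$. Both rules stop as soon as $\Lambda_{t-\xi+1}^t\ge c$, if not earlier. So they have finite ARL whenever $\mathbb P_\infty(L_\xi\ge c)>0$.

**Theorem 2 (Finite-sample near-optimality).** *Let $\xi\ge1$ and $c>0$.*

1. *If $\varepsilon=\mathbb E_\infty[\tau_c]<\infty$, then*
$$
\mathcal A(\tau_c)\ge\mathcal P_{\rm A}(\varepsilon)-\frac{2(\xi-1)}{\varepsilon}.
$$
2. *If $\varepsilon=\mathbb E_\infty[\tilde\tau_c]<\infty$, then*
$$
\mathcal L_{\rm P}(\tilde\tau_c)\ge\mathcal P_{\rm A}(\varepsilon)-\frac{8(\xi-1)}{\varepsilon}\ge\mathcal P_{\rm P}(\varepsilon)-\frac{8(\xi-1)}{\varepsilon}.
$$

*Proof.* See Appendix C. ∎

For $\xi=1$, this recovers the exact optimality of the Shewhart test. For $\xi$ of order $\log\varepsilon$, the gap is $O(\varepsilon^{-1}\log\varepsilon)$. This holds on both sides of the information scale $\log\varepsilon/\mathsf D_{\rm KL}(F_1\|F_0)$, whereas [1] gives an $o(1)$ gap above that scale.

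## 4 Structure, Computation, and Complexity

We charge unit cost for real arithmetic, for elementary functions and rounding, and for drawing a uniform variable or a likelihood ratio under $F_0$ or $F_1$. Throughout, $\delta,\eta\in(0,\frac12)$ denote an accuracy and a failure probability, and $\tilde O$ hides powers of $\log(\xi/\delta)$.

**Lemma 2 (Evaluating the scalar boundary).** *From $O(\xi^2\delta^{-2}\log(1/\eta))$ likelihood ratios drawn under $F_1$, one can build a function $\hat h$ that is evaluated in $\tilde O(\xi^2/\delta)$ operations. With probability at least $1-\eta$, simultaneously for all profiles $C$ and all $c\in(0,C_0]$,*

$$
h_c(C)-\delta C_0\le\hat h_c(C)\le h_c(C).\tag{4}
$$

*Proof.* See Appendix D. ∎

**Block rules.** Calibrating a rule by simulating its false alarms would take time of order $\varepsilon$. We avoid this by working on blocks of $n$ observations. A *block rule* is a stopping time $\nu\in\{1,\dots,n,\infty\}$.

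Give each onset $\gamma\le n-\xi+1$ a weight $\mu_\gamma\ge0$, and give later onsets weight zero. The weight $\mu_\gamma$ may be random, but it must be determined before $X_\gamma$ is observed. Define $W^\mu_t$ and $C^{\mu,t}$ by replacing $\Lambda_j^t$ with $\mu_j\Lambda_j^t$, and set

$$
p(\nu)\triangleq\mathbb P_\infty(\nu\le n),\qquad
w(\nu)\triangleq\sum_\gamma\mathbb E_\gamma[\mu_\gamma;D_\gamma(\nu)]=\mathbb E_\infty[W_\nu^\mu;\nu\le n].
$$

**Lemma 3 (Approximate best response).** *Suppose that $\sum_\gamma\mu_\gamma\le S$ and that (4) holds. Let $\hat\nu$ be the first $t\le n$ at which $W_t^\mu\ge c$ and $W_t^\mu\ge c+\hat h_c(C^{\mu,t})$. Then, for every block rule $\nu$,*

$$
w(\nu)-c\,p(\nu)\le(1+\delta)\,w(\hat\nu)-(c-S)\,p(\hat\nu).\tag{5}
$$

*Moreover,*

$$
p(\hat\nu)=\sum_\gamma\mathbb E_\gamma\big[\mu_\gamma/W^\mu_{\hat\nu};\,D_\gamma(\hat\nu)\big].\tag{6}
$$

*Proof.* See Appendix E. ∎

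Since $W^\mu_{\hat\nu}\ge c$, formula (6) lets us estimate very small false-alarm probabilities from bounded post-change simulations.

**Theorem 3 (Fully polynomial scheme).** *There are an absolute constant $K_0$ and a randomized algorithm with the following property. If $\varepsilon\ge K_0\xi/\delta^2$, the algorithm uses $\mathrm{poly}(\xi,1/\delta,\log(1/\eta))$ operations and, with probability at least $1-\eta$, outputs a rule $\tau$ with*

$$
\varepsilon\le\mathbb E_\infty[\tau]<\infty,\qquad
\mathcal A(\tau)\ge\mathcal L_{\rm P}(\tau)\ge\mathcal P_{\rm A}(\varepsilon)-\delta\ge\mathcal P_{\rm P}(\varepsilon)-\delta .
$$

*The rule uses $\tilde O(\xi^2/\delta)$ operations per observation. Neither cost depends on $\varepsilon$, $F_0$, or $F_1$.*

*Proof.* See Appendix F. ∎

The exact boundary, on the other hand, is intractable even at the zero profile.

**Theorem 4 (Hardness).** *Let $F_0,F_1$ be rational distributions on a finite alphabet, let $\xi$ be given in unary, and let $\lambda,c>0$ be rational. Deciding whether $B_\lambda(0)>c$ is #P-hard under polynomial-time Turing reductions.*

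*Proof.* See Appendix G. ∎

## 5 Minimax Guarantees under the Lorden-Type Criterion

The rules above may perform poorly after an unfavorable pre-change history. To protect every history, we let the weights in Lemma 3 depend on the past. The weight of an onset is raised when simulations from the current history show that the onset is poorly covered. A backup test handles the few onsets that remain poorly covered.

The key point is that the number of rounds of weight updates can be bounded in terms of $\delta$ alone. The algorithm takes one additional input, the squared Hellinger distance $\kappa\triangleq1-\mathbb E_\infty[\sqrt{\ell_1}]$.

**Theorem 5 (Polynomial-time scheme for the Lorden-type criterion).** *There are an absolute constant $K_0$ and a randomized algorithm with the following property. If $\varepsilon\ge\xi\delta^{-K_0}$, then with probability at least $1-\eta$ the algorithm outputs a rule $\tau$ with*

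$$
\mathbb E_\infty[\tau]\ge\varepsilon,\qquad\mathcal L_{\rm L}(\tau)\ge\mathcal P_{\rm L}(\varepsilon)-\delta .
$$

*The design cost and the cost per observation are at most $(\xi/\delta)^{\mathrm{poly}(1/\delta)}\log(1/\eta)$, for all such $\varepsilon$ and all $F_1\ll F_0$.*

*Proof.* See Appendix H. ∎

The exponents in this proof are large. The theorem establishes tractability, but unlike (3) its rule is not meant for direct use.

## 6 Constant-Boundary Guarantees

Let $\tau^{\rm c}_A\triangleq\inf\{t\ge1:W_t\ge A\}$ for $A>0$. In the numerical comparison of [1], state dependence improves on this rule by about $7.5\%$. The next theorem identifies the largest possible improvement.

**Theorem 6 (The price of a constant boundary).**

1. *If $\varepsilon=\mathbb E_\infty[\tau_A^{\rm c}]<\infty$, then $\mathcal A(\tau_A^{\rm c})\ge\frac12\mathcal P_{\rm A}(\varepsilon)$.*
2. *For every $\delta>0$ there are $\xi$, $\varepsilon$, and distributions on three letters for which $\mathcal P_{\rm L}(\varepsilon)=\mathcal P_{\rm P}(\varepsilon)=\mathcal P_{\rm A}(\varepsilon)=1$, while $\mathcal A(\tau_A^{\rm c})\le\frac12+\delta$ whenever $\varepsilon\le\mathbb E_\infty[\tau_A^{\rm c}]<\infty$.*

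*Proof.* See Appendix I. ∎

## 7 Concluding Remarks

State dependence can double the detection probability, and the exact state-dependent boundary is hard to compute. Yet a one-dimensional recursion recovers its benefit up to $O(\xi/\varepsilon)$. The same recursion yields polynomial-time schemes for all three probability-maximizing criteria.

Two limitations remain. First, Theorems 3 and 5 require $\varepsilon/\xi\ge\mathrm{poly}(1/\delta)$; below that range, this paper gives only the bounds of Theorems 2 and 6. Second, the Lorden-type scheme is not polynomial in $1/\delta$.

## Appendix A. Proof of Theorem 1

In all appendices, $\mathbb P$ and $\mathbb E$ without subscripts refer to $\mathbb P_\infty$, and $O(\cdot)$ hides absolute constants.

**Step 1: Finiteness.** The variable $W_t$ is independent of the event $\{\tau\ge t-\xi+1\}\supseteq\{\tau=t\}$, and it is stochastically no larger than $W_\xi$. Hence, for every $a>0$,

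$$
\mathbb E[W_\tau]\le a+(\mathbb E[\tau]+\xi)\,\mathbb E[(W_\xi-a)^+].
$$

For large $a$ the last expectation is below $\lambda$, so $B_\lambda(0)<\infty$ for every $\lambda>0$. Taking $\tau=1$ gives $c\ge1-\lambda\ge0$. Since $\mathbb E[L_\tau]\le1$,

$$
c\le B_\lambda(C)\le c+C_1.\tag{7}
$$

This settles $\xi=1$. For $\xi\ge2$, we may restrict (2) to $\sigma\le\xi-1$, because $C_\xi=0$.

**Step 2: Lower bound.** Run such a $\sigma$, and stop if $C_\sigma L_\sigma>c$. Otherwise, apply to the subsequent observations a rule that nearly attains $B_\lambda(0)=c$. This gives

$$
B_\lambda(C)\ge\mathbb E[\max\{C_\sigma L_\sigma,c\}]-\lambda(\xi-1).
$$

Now take the supremum over $\sigma$.

**Step 3: Upper bound.** Given $\tau$, put $\sigma=\min\{\tau,\xi-1\}$. On $\{\tau=\sigma\}$ the reward is $C_\sigma L_\sigma+W_\sigma-\lambda\sigma$. On $\{\tau>\sigma\}$ we have $C_\tau=0$. By (7), the conditional expected reward is then at most

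$$
B_\lambda(C^\sigma)-\lambda\sigma\le c+W_\sigma-\lambda\sigma,
$$

where $C^\sigma$ is the profile of $X_1,\dots,X_\sigma$. The process $W_t-t$ is a martingale for $t\le\xi$. So the expected reward is at most $c+h_c(C)+(1-\lambda)\mathbb E[\sigma]$. ∎

## Appendix B. Proof of Lemma 1

The map $\lambda\mapsto B_\lambda(0)$ is finite and convex on $(0,\infty)$, and hence continuous. Also $B_1(0)=0$, because $\mathcal A\le1$.

If this map stays below $c$ on $(0,1]$, letting $\lambda\downarrow0$ gives $\mathbb E[W_\tau]\le c$ for all $\tau$ of finite mean. Then $\varepsilon\mathcal P_{\rm A}(\varepsilon)\le c$, and the lemma holds with $H=h_c$.

Otherwise, choose $\lambda\in(0,1]$ with $B_\lambda(0)=c$, and put $H=B_\lambda-c$. The bounds on $H$ follow from (7) and Theorem 1. Every $\tau$ of finite mean satisfies $\mathbb E[W_\tau]\le c+\lambda\mathbb E[\tau]$, so

$$
\varepsilon\mathcal P_{\rm A}(\varepsilon)\le c+\lambda\varepsilon.\tag{8}
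$$

Put $J_0=B_\lambda(C^0)\ge c$, and $J_t=\max\{W_t,B_\lambda(C^t)\}$ for $t\ge1$. Conditioning on the first observation in the definition of $B_\lambda$ gives

$$
B_\lambda(C^t)\le-\lambda+\mathbb E[J_{t+1}\mid\mathcal F_t].
$$

On $\{\sigma>t\}$ the left side equals $J_t$. Therefore

$$
c+\lambda\mathbb E[\sigma\wedge N]\le\mathbb E[J_{\sigma\wedge N}]\le\mathbb E[J_\sigma]+\mathbb E[c+W_N;\sigma>N].
$$

The last term is at most $(c+\xi)\mathbb P(\sigma>N-\xi)$, which tends to zero as $N\to\infty$. Combining this with (8) proves the claim. The argument applies to any initial profile $C^0$, so it covers simulated earlier observations. ∎

## Appendix C. Proof of Theorem 2

Write $d=\xi-1$.

**Part 1.** Before $\tau_c$, we have $W_t<c+(h_c(C^t)-d)^+\le c+H(C^t)$. At $t=\tau_c$, we have $c+H(C^t)\le c+h_c(C^t)+d\le W_t+2d$. Lemma 1 gives $\varepsilon\mathcal P_{\rm A}(\varepsilon)\le\mathbb E[W_{\tau_c}]+2d$, as required.

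**Part 2.** Let $\sigma=\tilde\tau_c$. The $d$ simulated onsets contribute at most $d$ to the expected statistic at time $\sigma$. The argument of Part 1 and (1) therefore give

$$
\varepsilon\mathcal P_{\rm A}(\varepsilon)\le\sum_{\gamma\ge1}\mathbb P_\gamma(D_\gamma(\sigma))+3d.\tag{9}
$$

Let $E_t$ be the event that the stopping inequality holds at time $t$. It is a fixed function of $\ell_{t-d},\dots,\ell_t$. Hence

$$
\beta\triangleq\mathbb P_\gamma(E_\gamma\cup\dots\cup E_{\gamma+d})
$$

does not depend on $\gamma$. Put $s_\gamma=\mathbb P(\sigma\ge\gamma)$, so that $s_\gamma=1$ for $\gamma\le1$. The union above is independent of $\{\sigma\ge\gamma-d\}$. Thus

$$
\beta s_{\gamma-d}-(s_{\gamma-d}-s_\gamma)\le\mathbb P_\gamma(D_\gamma(\sigma))\le\beta s_{\gamma-d}.\tag{10}
$$

Summing the upper bound and using (9) gives $\beta\ge\mathcal P_{\rm A}(\varepsilon)-4d/\varepsilon$. If $d=0$, we are done. If $\varepsilon<8d$, the claim is trivial. So assume $\varepsilon\ge8d>0$.

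Let $\pi=\mathbb P(E_1\cup\dots\cup E_d)$. Translates of this event by multiples of $2d$ are independent, so $\varepsilon\le2d/\pi$. In particular, $\pi\le\frac14$. Independence also gives $s_{\gamma-d}-s_\gamma\le\pi s_{\gamma-2d}$.

With $r_\gamma=1-s_\gamma/s_{\gamma-d}$, the last inequality reads $r_\gamma\le\pi/(1-r_{\gamma-d})$. By induction, $r_\gamma\le2\pi\le4d/\varepsilon$. The lower bound in (10) now gives $\mathcal L_{\rm P}(\sigma)\ge\beta-4d/\varepsilon$. ∎

## Appendix D. Proof of Lemma 2

**Step 1: A bounded recursion.** By a change of measure, $h_c(C)=\sup_\sigma\mathbb E_1[(C_\sigma-c/L_\sigma)^+]$. Put $a_k=C_k/C_0$ and $Y=\log\ell_1$. Define $\varphi_\xi=0$ and

$$
\varphi_k(u)=\max\big\{(a_k-e^{-u})^+,\ \mathbb E_1[\varphi_{k+1}(u+Y)]\big\}\quad(1\le k<\xi),\qquad
\varphi_0(u)=\mathbb E_1[\varphi_1(u+Y)].
$$

Then $h_c(C)=C_0\,\varphi_0(\log(C_0/c))$.

Each $\varphi_k$ is nondecreasing, $1$-Lipschitz, and $[0,1]$-valued. Also, $\varphi_k(u)$ is within $e^{-u}$ of $\sup\varphi_k=a_{\max\{k,1\}}$. For $k=0$ this uses $\mathbb E_1[e^{-Y}]\le1$.

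**Step 2: Discretization.** Let $\Delta=\delta/(10\xi)$, and let $U$ be the least multiple of $\Delta$ with $e^{-U}\le\Delta$. By the Dvoretzky–Kiefer–Wolfowitz inequality [18], the empirical distribution function of $N$ draws of $Y$ is uniformly within $\Delta$ of the true one, except with probability at most $2e^{-2N\Delta^2}$. On this event, the empirical and true means of every monotone $[0,1]$-valued function differ by at most $\Delta$.

Define $\hat\varphi_k$ on the grid $\Delta\mathbb Z\cap[-U,U]$ by the recursion of Step 1, with empirical means. For $u\ge-U$, use the value at the largest grid point not exceeding $u$. For $u<-U$, use $0$. These functions are nondecreasing and $[0,1]$-valued.

**Step 3: Error bound.** Let $b_k=\Delta e^{\Delta(\xi-k)}\le2\Delta$. We claim that

$$
|\hat\varphi_k(u)-\varphi_k(u)|\le3\Delta(\xi-k)+b_ke^{-u}.
$$

This is trivial for $k=\xi$. Assume it for $k+1$. Since $\mathbb E_1[e^{-Y}]\le1$, the error at a grid point $v$ is at most

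$$
\Delta+3\Delta(\xi-k-1)+b_{k+1}e^{-v}.
$$

There are three cases for a general $u$.

- If $|u|\le U$, rounding adds at most $\Delta$ and multiplies the last term by at most $e^\Delta$.
- If $u>U$, both $\varphi_k(u)-\varphi_k(U)$ and $b_{k+1}e^{-U}$ are at most $\Delta$.
- If $u<-U$, the error is at most $1\le\Delta e^{-u}$.

This proves the claim. For $u\ge0$, the error of $\hat\varphi_0$ is therefore at most $5\xi\Delta=\delta/2$. So

$$
\hat h_c(C)\triangleq C_0\big(\hat\varphi_0(\log(C_0/c))-\delta/2\big)
$$

satisfies (4). After the sample is binned, each of the $\xi$ steps is a convolution of length $O(U/\Delta)$. The fast Fourier transform gives the stated cost. ∎

## Appendix E. Proof of Lemma 3

Let $H_t$ be the optimal conditional expectation of $(W_\nu^\mu-c)\mathbf 1\{\nu\le n\}$ over $\nu>t$, given all information at time $t$. The onsets up to time $t$ contribute $C_k^{\mu,t}\Lambda_{t+1}^{t+k}$ to $W^\mu_{t+k}$. The later onsets contribute a nonnegative amount, whose conditional mean at any stopping time is at most $S$. Hence

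$$
h_c(C^{\mu,t})\le H_t\le h_c(C^{\mu,t})+S.
$$

For $t<\hat\nu$, inequality (4) gives $W_t^\mu-c\le H_t$. So the Snell envelope $\max\{W_t^\mu-c,H_t\}$ is a martingale up to $\hat\nu\wedge n$. It vanishes at time $n$ on $\{\hat\nu=\infty\}$. At time $\hat\nu\le n$ it is at most $(1+\delta)W^\mu_{\hat\nu}-c+S$, again by (4). Taking expectations gives (5).

Identity (6) is the weighted form of (1) with $Z=1/W^\mu_{\hat\nu}$. ∎

## Appendix F. Proof of Theorem 3

Let $n=\lceil\xi/\delta\rceil$. We prove a loss of $O(\delta)$ when $\delta$ is small and $n\le\delta\varepsilon$. Rescaling $\delta$ then gives the theorem. Use unit weights on the onsets $\gamma\le n-\xi+1$, take $S=n$, and put

$$
\Phi(c)\triangleq\sup_\nu\,[w(\nu)-c\,p(\nu)]\in[0,n].
$$

**Step 1: Upper bound.** Let $\varepsilon\le\mathbb E[\tau]<\infty$. Given $\{\tau>kn\}$, the rule $\tau$ acts on the next $n$ observations as a block rule. Summing over $k$, the onsets of unit weight contribute at most $c+\Phi(c)(\mathbb E[\tau]/n+1)$ to $\sum_\gamma\mathbb P_\gamma(D_\gamma(\tau))$.

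The last $\xi-1$ onsets of all blocks contribute at most $(\xi/n)\mathbb E[\tau]$, because $\mathbb P(\tau\ge\gamma)$ is nonincreasing. Therefore

$$
\mathcal P_{\rm A}(\varepsilon)\le\Phi(c)/n+c/\varepsilon+2\delta.\tag{11}
$$

**Step 2: A small linear program.** For $1\le i\le\lceil1/\delta\rceil+2$, let $\nu_i$ be the rule of Lemma 3 with $c=i\delta\varepsilon$. Put $x_i=w(\nu_i)/n$ and $y_i=\varepsilon p(\nu_i)/n$. Consider

$$
\max\Big\{\sum_i\theta_ix_i:\ \theta\ge0,\ \sum_i\theta_i\le1,\ \sum_i\theta_iy_i\le1\Big\}.
$$

By duality, its value is $\min_{z\ge0}\{z+\max_i(x_i-zy_i)^+\}$.

For $z\le1$, choose $i$ with $z+\delta\le i\delta\le z+2\delta$. Then (5) gives $\Phi(i\delta\varepsilon)/n\le x_i+\delta-zy_i$. Together with (11),

$$
z+x_i-zy_i\ge\mathcal P_{\rm A}(\varepsilon)-5\delta .
$$

For $z>1$, the dual objective exceeds $1$. So the value of the program is at least $\mathcal P_{\rm A}(\varepsilon)-5\delta$.

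**Step 3: Estimation.** Draw $\gamma$ uniformly from $\{1,\dots,n\}$ and simulate a block under $\mathbb P_\gamma$. Then $x_i$ is the mean of a variable in $[0,1]$. By (6), $y_i$ is the mean of a variable in $[0,1/\delta]$. By Hoeffding's inequality, $\mathrm{poly}(1/\delta)\log(1/\eta)$ blocks estimate all of these numbers to within $\delta$, except with probability $\eta/2$. We apply Lemma 2 with failure probability $\eta/2$ as well.

Solve the estimated program with its last constraint relaxed to $1+\delta$, and multiply the solution by $1-6\delta$. Let $\nu$ use $\nu_i$ with the resulting probabilities. With probability $\delta n/\varepsilon$, let it alarm blindly at time $n$. Otherwise, let it never alarm. Writing $p=p(\nu)$, we obtain

$$
w(\nu)/n\ge\mathcal P_{\rm A}(\varepsilon)-O(\delta),\qquad0<p\le(1-3\delta)n/\varepsilon .
$$

**Step 4: The rule.** Apply independent copies of $\nu$ to consecutive blocks, and let $\tau^\circ$ be the first alarm. Feed this procedure $U$ simulated $F_0$-observations before the real ones, with $U$ uniform on $\{0,\dots,n-1\}$. Put $\tau=(\tau^\circ-U)^+$. Then $\mathbb E[\tau]$ is finite and at least $n/p-2n\ge\varepsilon$.

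Fix $\gamma$ and let $k=\lfloor(\gamma-1)/n\rfloor$. The shifted onset $\gamma+U$ has a uniform position within its block, and at most $k+1$ complete blocks precede it. Hence

$$
\mathbb P_\gamma(D_\gamma(\tau))\ge(1-p)^{k+1}w(\nu)/n,\qquad\mathbb P(\tau\ge\gamma)\le(1-p)^k.
$$

Since $p\le\delta$, it follows that $\mathcal L_{\rm P}(\tau)\ge\mathcal P_{\rm A}(\varepsilon)-O(\delta)$. Each observation requires one profile update and at most one evaluation of $\hat h$. ∎

## Appendix G. Proof of Theorem 4

Counting perfect matchings in a bipartite graph is #P-hard [17]. Take such a graph with $2\xi$ vertices and $N\ge1$ edges, and label its vertices with the first $2\xi$ primes. Let $r_e$ be the product of the two labels of edge $e$, let $R=\max_er_e$, and let $\theta_0$ be the product of all labels. Put $z=100R^\xi N^\xi\theta_0$, which has polynomially many digits.

Let $F_1$ be uniform on the edges. Let $F_0(e)=1/(Nzr_e)$, with the remaining mass on one extra letter. Thus $\ell=zr_e$ on edge $e$, and $\ell=0$ on the extra letter.

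Put $\Pi=L_\xi/z^\xi$ and $f(\theta)=\mathbb E_1[(1-\theta/\Pi)^+]$. Since $\Pi$ is an integer under $\mathbb P_1$,

$$
f(\theta_0-1)-2f(\theta_0)+f(\theta_0+1)=\frac{\mathbb P_1(\Pi=\theta_0)}{\theta_0}
=\frac{\xi!\cdot\#\{\text{perfect matchings}\}}{N^\xi\theta_0}.\tag{12}
$$

Fix $\theta\ge1$ and put $c=z^\xi\theta$, so that $\mathbb E[(L_\xi-c)^+]=f(\theta)$.

**Upper bound.** If $t\ge\xi$ and the last $\xi$ ratios are positive, then $W_t\le(1+2/z)\Lambda_{t-\xi+1}^t$. Otherwise $W_t\le2(zR)^{\xi-1}\le c$. The independence argument of Appendix A, Step 1, gives

$$
\mathbb E[W_\tau]-c\le(f(\theta)+2/z)\,\mathbb E[\tau]
$$

for every $\tau$ of finite mean.

**Lower bound.** If $f(\theta)>0$, let $\tau$ be the first $t\ge\xi$ with $\Lambda_{t-\xi+1}^t>c$. It has finite mean. On the event $\{\tau\ge j,\ \ell_j=0,\ \Lambda_{j+1}^{j+\xi}>c\}$ we have $\tau=j+\xi$. Summing over $j$ gives

$$
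\mathbb E[W_\tau]-c\ge(1-1/z)f(\theta)\,\mathbb E[\tau].
$$

Thus $B_\lambda(0)\le c$ for $\lambda\ge f(\theta)+2/z$, and $B_\lambda(0)>c$ for $0<\lambda<f(\theta)-2/z$. Bisection with $O(\log z)$ queries determines $f(\theta)$ to within $3/z$. By the choice of $z$, equation (12) then determines the number of perfect matchings. ∎

## Appendix H. Proof of Theorem 5

Write $V=\mathcal P_{\rm L}(\varepsilon)$. We prove a loss of $O(\delta)$ when $\delta$ is small and $\varepsilon\ge\xi\delta^{-40}$. Rescaling $\delta$ then gives the theorem.

We use the standard Hellinger bound $\mathrm{TV}(F_0^{\otimes k},F_1^{\otimes k})\le\sqrt{2k\kappa}$. If $\xi\kappa\le\delta^2$, then

$$
\mathbb P_\gamma(D_\gamma(\tau))\le\mathbb P(D_\gamma(\tau))+2\delta\,\mathbb P(\tau\ge\gamma).
$$

Summing over $\gamma$ gives $V\le\xi/\varepsilon+2\delta$, so any feasible rule suffices. Assume from now on that $\xi\kappa>\delta^2$, and put

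$$
d=\lfloor\delta^4/\kappa\rfloor<\delta^2\xi,\qquad b=d+1,\qquad\xi'=\xi-d,\qquad M=\delta^{-10},\qquad K=\lceil\delta^{-22}\rceil .
$$

Let $n=mb$ be the least multiple of $b$ with $n\ge\xi\delta^{-9}$. Then $Mn\le\delta\varepsilon$ and $Kn/\varepsilon=O(\delta^9)$.

Call the times $1,1+b,1+2b,\dots$ *grid onsets*. It suffices to obtain the Lorden-type guarantee at grid onsets for the window $\xi'$. Indeed, any onset $\gamma$ has a grid onset $\gamma'\in[\gamma,\gamma+d]$. An alarm in $[\gamma,\gamma')$ is a success. If there is none, the guarantee at $\gamma'$ applies, because $F_1\ll F_0$ and $\gamma'+\xi'\le\gamma+\xi$.

From Step 2 on, all statistics and success events use the window $\xi'$.

**Step 1: Shortening the window.** Take a rule of finite ARL at least $\varepsilon$ whose Lorden-type value for window $\xi$ is at least $V-\delta$. Feed it the real observations, inserting $d$ simulated $F_0$-observations immediately after every $\xi'$ real ones. Call the resulting rule, measured in real time, $\tau'$.

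Any $\xi$ consecutive inputs consist of $\xi'$ real observations and $d$ simulated ones. Changing the law of the latter from $F_1$ to $F_0$ alters a conditional success probability by at most $\sqrt{2d\kappa}\le\delta$. Hence $\tau'$ has Lorden-type value at least $V-2\delta$ for window $\xi'$. Also $\mathbb E[\tau']\ge(\xi'/\xi)\varepsilon\ge(1-\delta^2)\varepsilon$.

**Step 2: A benchmark block rule.** We have

$$
\sum_{t\ge0}\mathbb P(t<\tau'\le t+n)\le n,\qquad\sum_{t\ge0}\mathbb P(\tau'>t)=\mathbb E[\tau'].
$$

So some $t$ satisfies $\mathbb P(\tau'\le t+n\mid\tau'>t)\le n/\mathbb E[\tau']$. Start $\tau'$ from an independent simulated prefix of length $t$, conditioned on survival. This gives a block rule $\nu^*$ with $p(\nu^*)\le n/((1-\delta^2)\varepsilon)$.

The rule $\nu^*$ inherits the Lorden-type inequalities of $\tau'$. Consequently, for $0\le\beta\le V-2\delta$ and any weights as in Lemma 3 with $S=Mn$,

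$$
w(\nu^*)\ge\beta\sum_\gamma\mathbb E[\mu_\gamma;\nu^*\ge\gamma]\ge\beta\sum_\gamma\mathbb E[\mu_\gamma]-Mn\,p(\nu^*).\tag{13}
$$

The rules $\tau'$ and $\nu^*$ are used only in the analysis.

**Step 3: A backup test.** Put $a=\delta^4\kappa\varepsilon$. We claim that

$$
\beta_0\triangleq\mathbb P_1(L_{\xi'}\ge a)\ge V-O(\delta),\qquad\mathbb P(L_{\xi'}\ge a)\le b\,\delta^{-8}/\varepsilon.\tag{14}
$$

The second bound follows from Markov's inequality and $b\kappa\ge\delta^4$.

For the first, let $G_\gamma$ be the event that $W_t\ge\delta\varepsilon$ for some $t\in[\gamma,\gamma+\xi')$. It is independent of $\{\tau'\ge\gamma-\xi'+1\}$. Splitting (1) according to whether $W_{\tau'}<\delta\varepsilon$ gives

$$
(V-2\delta)\mathbb E[\tau']\le\mathbb E[W_{\tau'}]\le\delta\varepsilon+(\mathbb E[\tau']+\xi)\sup_\gamma\mathbb P_\gamma(G_\gamma).
$$

So $\sup_\gamma\mathbb P_\gamma(G_\gamma)\ge V-O(\delta)$.

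Under $\mathbb P_\gamma$, put $U_k=\Lambda_{\gamma-k}^{\gamma-1}$, taken as $0$ for $k\ge\gamma$, and put $U'_k=1/\Lambda_\gamma^{\gamma+k-1}$. For $t\ge\gamma$,

$$
W_t\le\Lambda_\gamma^t\sum_{k\ge0}(U_k+U_k').
$$

Both sequences are nonnegative supermartingales starting at $1$, and their square roots have means at most $(1-\kappa)^k$. The ratio $\Lambda_\gamma^t/\Lambda_\gamma^{\gamma+\xi'-1}$ is also a nonnegative supermartingale starting at $1$, when $t$ runs backward through the window.

By Ville's inequality, all three processes stay below $1/\delta$ except with probability at most $3\delta$. By Markov's inequality,

$$
\sum_k\big(\sqrt{U_k}+\sqrt{U_k'}\big)\le\frac1{\delta\kappa}
$$

except with probability at most $2\delta$. Outside these exceptional events, $W_t\le\Lambda_\gamma^{\gamma+\xi'-1}/(\delta^3\kappa)$ throughout the window. Therefore $\mathbb P_\gamma(G_\gamma)\le\beta_0+5\delta$, which proves (14).

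**Step 4: Learning the weights along the history.** Fix a target $\beta\in[0,1]$. Let $\Gamma$ be the set of grid onsets in $[1,n-\xi'+1]$. We define block rules $\nu^1,\dots,\nu^K$.

Rule $\nu^k$ is the rule of Lemma 3 with $c=\varepsilon$ and accuracy $\delta/M$. Its weights are $\mu_\gamma=bMu_\gamma^k$ on $\Gamma$ and zero elsewhere, so their sum is at most $Mn$. The numbers $u_\gamma^k\in[0,1]$ are generated just before $X_\gamma$ is observed, by

$$
u_\gamma^1=0,\qquad u_\gamma^{k+1}=\mathrm{proj}_{[0,1]}\big(u_\gamma^k+(\beta-I_\gamma^k)/\sqrt K\big).
$$

To obtain $I_\gamma^k$, copy the current history, including the weights of levels at most $k$ up to onset $\gamma$. Continue the copy with $\xi'$ fresh $F_1$-observations, generating later weights by the same recipe with fresh randomness. Let $I_\gamma^k$ be the indicator of $D_\gamma(\nu^k)$ in the copy.

The recursion is well founded, because weights of level $k$ require only simulations of lower levels. Running all $K$ rules on a block costs $(nK)^{O(K)}$ operations.

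Let $q_\gamma^k$ be the conditional $\mathbb P_\gamma$-probability of $D_\gamma(\nu^k)$, given everything generated before $X_\gamma$. It does not depend on $I_\gamma^j$ for $j\ge k$. By construction, it is the conditional mean of $I_\gamma^k$ given everything generated before $I^k_\gamma$.

**Step 5: The regret bound.** Suppose $\beta\le V-2\delta$, and put $y_k=\varepsilon p(\nu^k)/n$. Apply (5) with $\nu=\nu^*$, use (13) and $w(\nu^k)\le Mn$, and divide by $n$. Since $\mathbb E[u_\gamma^kq_\gamma^k]=\mathbb E[u_\gamma^kI_\gamma^k]$, this gives

$$
\frac Mm\sum_{\gamma\in\Gamma}\mathbb E\big[u_\gamma^k(\beta-I_\gamma^k)\big]+(1-\delta)y_k\le1+O(\delta).\tag{15}
$$

For $v\in[0,1]$, the update satisfies

$$
(u_\gamma^{k+1}-v)^2\le(u_\gamma^k-v)^2-\frac{2}{\sqrt K}(v-u_\gamma^k)(\beta-I_\gamma^k)+\frac1K .
$$

Let bars denote averages over $k$. Summing over $k$ and taking $v\in\{0,1\}$ gives

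$$
\frac1K\sum_ku_\gamma^k(\beta-I_\gamma^k)\ge(\beta-\bar I_\gamma)^+-K^{-1/2}.
$$

Since $M/\sqrt K\le\delta$, averaging (15) yields

$$
\frac Mm\sum_{\gamma\in\Gamma}\mathbb E\big[(\beta-\bar I_\gamma)^+\big]+(1-\delta)\bar y\le1+O(\delta).
$$

Hence, for an absolute constant $K_1$,

$$
\bar y\le1+K_1\delta,\qquad f\triangleq\frac1m\sum_{\gamma\in\Gamma}\mathbb P(\bar I_\gamma<\beta-\delta)\le2\delta^9.\tag{16}
$$

**Step 6: Choosing the target.** For each multiple $\beta$ of $\delta$ in $[0,1]$, estimate $\bar y$ to within $\delta$ and $f$ to within $\delta^9$. By (6), $\bar y$ is the mean of a variable in $[0,M]$. So $\mathrm{poly}(1/\delta)\log(1/\eta)$ simulated blocks suffice, with total failure probability at most $\eta$, including that of Lemma 2.

Choose the largest $\beta$ whose estimates satisfy (16) up to these tolerances. The value $\beta=0$ passes, since its weights stay at zero. By Step 5, every $\beta\le V-2\delta$ passes too. The chosen value therefore satisfies

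$$
\beta\ge V-3\delta,\qquad\bar y\le1+O(\delta),\qquad f=O(\delta^9).
$$

**Step 7: The rule and its ARL.** On each consecutive block, run all $K$ rules afresh and draw an independent uniform index $k^*$. *Flag* a grid onset $\gamma$ of the block if any of the following holds:

- $\gamma\notin\Gamma$;
- $\nu^k<\gamma$ for some $k$;
- $\bar I_\gamma<\beta-\delta$.

An alarm is proposed at time $\nu^{k^*}$. For each flagged $\gamma$, an alarm is also proposed at time $\gamma+\xi'-1$ if $\Lambda_\gamma^{\gamma+\xi'-1}\ge a$. Each proposal is independently discarded with probability $K_2\delta$. The rule $\tau$ stops at the first retained proposal.

Under $\mathbb P_\infty$, the expected fraction of flagged grid onsets is at most

$$
2\xi/n+K\bar yn/\varepsilon+f=O(\delta^9).
$$

A flag is set before its backup test begins. By (14), a block therefore generates at most $(1+O(\delta))n/\varepsilon$ proposals in expectation. For a suitable absolute constant $K_2$, the probability $\pi$ that a block generates a retained proposal is at most $(1-\delta)n/\varepsilon$.

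Let $N$ be the first block that does so. We may assume $N<\infty$ almost surely, since otherwise the ARL is infinite. The proposals of block $i$ use only observations of blocks $i$ and $i+1$. Hence $\mathbb P(N=i)\le\pi\,\mathbb P(N\ge i-1)$, and summing gives $\mathbb E[N]\ge1/\pi-1$. Since $\tau>(N-1)n$,

$$
\mathbb E[\tau]\ge n/\pi-2n\ge\varepsilon .
$$

**Step 8: Detection after every history.** Fix a grid onset $\gamma$. Condition on the observations before $\gamma$ and on all randomization preceding the simulations $I_\gamma^k$, except the current block's index $k^*$ and the discarding coin of $\nu^{k^*}$.

Suppose first that $\gamma\notin\Gamma$ or that some $\nu^k<\gamma$. Then $\gamma$ is flagged, and its backup test is independent of $\{\tau\ge\gamma\}$. The success probability given survival is at least $(1-K_2\delta)\beta_0$.

Otherwise, survival is determined by the conditioning, so $k^*$ remains uniform. Condition further on $I_\gamma^1,\dots,I_\gamma^K$. If $\gamma$ is flagged, the previous bound applies. If it is not, the success probability is at least $(1-K_2\delta)\bar q_\gamma$, and

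$$
\bar q_\gamma\ge\beta-\delta-|\bar I_\gamma-\bar q_\gamma|.
$$

The terms $I_\gamma^k-q_\gamma^k$ are martingale differences bounded by $1$. So $|\bar I_\gamma-\bar q_\gamma|$ has conditional mean at most $K^{-1/2}$.

In all cases, the success probability given the history and survival is at least

$$
\min\{\beta_0,\beta\}-O(\delta)\ge V-O(\delta).\qquad∎
$$

## Appendix I. Proof of Theorem 6

Write $\sigma=\tau_A^{\rm c}$.

**Part 1.** Apply Lemma 1 with $c=A$. Before $\sigma$, we have $W_t<c\le c+H(C^t)$. At $\sigma$, we have $c+H(C^\sigma)\le c+C_1^\sigma\le2W_\sigma$. So $\varepsilon\mathcal P_{\rm A}(\varepsilon)\le2\mathbb E[W_\sigma]$.

**Part 2.** Choose a large $\xi$ and $u\in(0,1)$ with $u^{\xi-1}<\frac12$ and $u^\xi>\frac12-\frac\delta2$. Let $z\to\infty$ and put $z'=z^2+2z$.

Let $\ell$ take the values $z$, $z'$, and $0$. Their $F_1$-probabilities are $u$, $1-u$, and $0$. Their $F_0$-probabilities are $u/z$, $(1-u)/z'$, and the remainder. Put

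$$
q=\mathbb P(\ell_1>0),\qquad\varepsilon=q^{-\xi}=(1+o(1))\,z^\xi/u^\xi .
$$

*The optimum is one.* Let $\tau$ be the first time that the last $\xi$ ratios are all positive. This rule never misses. Moreover,

$$
1=\sum_{t\ge\xi}\mathbb P(\tau=t)\le q^\xi\sum_{t\ge\xi}\mathbb P(\tau\ge t-\xi+1)=q^\xi\,\mathbb E[\tau],
$$

so it is feasible.

*Low thresholds are infeasible.* Give the letters $z$ and $z'$ the weights $1$ and $2$. Consider the words in these letters that have total weight $\xi$ and contain at least one $z'$. Each has product $(1+o(1))z^\xi$, and this product is at least $A_0\triangleq z^\xi+2z^{\xi-1}$.

Under $F_1$, the running weight skips the value $\xi$ with probability at most $1-u$. So these words have total $F_1$-probability at least $u-u^\xi$. Their total $F_0$-probability $r$ is therefore at least $(u-u^\xi-o(1))z^{-\xi}$.

Let $A\le A_0$. For $j\ge1$, consider the event that $\sigma\ge j$, that $\ell_j=0$, and that one of these words starts at time $j+1$. On this event, $j$ is the time of the last zero before $\sigma$. So the events are disjoint, and $(1-q)\,r\,\mathbb E[\sigma]\le1$. Since $u-u^\xi>u^\xi$, it follows that $\mathbb E[\sigma]<\varepsilon$ for large $z$.

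*High thresholds miss often.* Let $A>A_0$. Since $z+\dots+z^\xi<A_0$, an alarm requires a letter $z'$ among the last $\xi$ observations. For a success at onset $\gamma$, this letter must occur either in the admissible window or at one of the $\xi-1$ preceding times. The first possibility has probability $1-u^\xi$. Hence

$$
\sum_\gamma\mathbb P_\gamma(D_\gamma(\sigma))\le\big(1-u^\xi+\xi/z'\big)\,\mathbb E[\sigma].
$$

For large $z$, this gives $\mathcal A(\sigma)\le\frac12+\delta$. ∎
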